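# The Optimal LSH for Cosine Similarity on Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava and Li showed that MinHash is a locality sensitive hash (LSH) for cosine similarity on binary data, and often a better one than SimHash. Their comparison leaves open how good the *best* LSH is. We determine the optimal exponent, over all hash families and with no assumption on set sizes, whenever the approximation factor is at least 1.85. The answer is an explicit minimization in one variable.

The answer has a **phase transition**. Let $\sigma$ and $s$ be the near and far cosine thresholds, and let the approximation factor be at least $\sqrt2$. If $\sigma\le 2s/(1+s^2)$, then spherical LSH, which is designed for real vectors, is optimal even on sparse binary data. Otherwise a hash based on Poisson counts is strictly better.

We also determine the optimum for every fixed $\sigma$ and all sufficiently small $s$. In this **low similarity** region MinHash is asymptotically optimal. The factor of two that its worst case analysis loses, relative to the best exponent for sets of equal size, is lost by every LSH.

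## 1 Introduction

Documents, baskets and user histories are commonly stored as sparse binary vectors, that is, as sets. The sizes of these sets vary, and cosine similarity is a standard way to normalize for this.

**Locality sensitive hashing (LSH)** [12] reduces near neighbor search to the design of a random hash function, whose quality is measured by an exponent $\rho$. Shrivastava and Li [14] compared **MinHash** [6] with **SimHash** [8] under cosine similarity, in order to decide which LSH to use on binary data. We ask the same question with all hash families as candidates.

Later work has answered parts of it. Spherical LSH [3, 4] improves on SimHash for real vectors. For sets of equal size, Christiani and Pagh [10] obtained the exponent $\log\sigma/\log s$ and derived a matching lower bound from the work of O'Donnell, Wu and Zhou [13]. Ahle and Knudsen [1] developed threshold filters for prescribed query and data set sizes, with lower bounds for random instances and for equal sizes. These results do not determine the exponent of a single hash family that must serve sets of all sizes. As far as we know, the best lower bound for that problem was $\log\sigma/\log s$. At low similarity this is half the exponent of MinHash.

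**Our contribution**: We give a hash family (Theorem 2) and prove that no LSH has a smaller exponent (Theorems 3 and 4), for the thresholds described in the abstract. The hard instance has near pairs of *different* sizes and far pairs of the *same* size. The two kinds of pairs therefore do not lie on one noise semigroup, as they do in [13]. The far pairs are also correlated, unlike those in hypercontractive lower bounds. The main step is a new inequality (Theorem 1) that compares the two distributions directly.

We begin with the role of the set sizes.

## 2 Cosine Versus Set Sizes

For nonempty $W_1,W_2\subseteq\{1,\dots,D\}$, cosine and resemblance are
$$\mathcal S=\frac{|W_1\cap W_2|}{\sqrt{|W_1||W_2|}},\qquad \mathcal R=\frac{|W_1\cap W_2|}{|W_1\cup W_2|}.$$
By [14, Theorem 1],
$$\mathcal S^2\le\mathcal R\le \mathcal S/(2-\mathcal S).\tag{1}$$
Nested sets attain the left bound, and sets of equal size attain the right one.

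Fix thresholds $0<s<\sigma<1$, and put
$$j=\sigma^2,\qquad r_0=1/j,\qquad \tau=\frac{1-s}{1+s}.$$
Scale a pair of cosine $\sigma$ so that the smaller set has size 1. The larger set then has size $r\in[1,r_0]$, and the intersection has size $a=\sigma\sqrt r\le1$. We call $(a,r)$ the *shape* of the pair and write $b=a/r$, so that $ab=j$. The *nested shape* has $a=1$ and $r=r_0$.

Let $I(x;y)=x\log(x/y)-x+y$ be the Poisson rate function, with $I(0;0)=0$, and let $I(x)=I(x;1)$. Think of $q,k,n$ as the numbers of sample points in the smaller set, the larger set and the intersection. Such real *counts* are admissible if $0\le n\le\min(q,k)$, with $n=q$ when $a=1$. Define
$$T=I(n;a)+I(q-n;1-a)+I(k-n;r-a),$$
$$\begin{aligned}U&=T-I(q)=I(n;aq)+I(q-n;(1-a)q)+I(k-n;r-a),\\ V&=T-I(k;r)=I(n;bk)+I(k-n;(1-b)k)+I(q-n;1-a).\end{aligned}\tag{2}$$
Thus $U,V\ge0$ are the costs of the counts given one of the two sets.

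The corresponding cost for two sets of size 1 and cosine $s$, each with count $q$, is
$$\begin{aligned}g_2(q)&=\sup_{A>0}\left[2q\log A-2(A-1)-s(A-1)^2\right]-I(q)\\&=q\log\frac{A}{1-s+sA}-(1-s)(A-1),\qquad\text{where } A(1-s+sA)=q,\ A\ge0.\end{aligned}\tag{3}$$
Differentiation gives
$$g_2(1)=g_2'(1)=0,\qquad q\,g_2''(q)=\left(1+\frac{4sq}{(1-s)^2}\right)^{-1/2}.\tag{4}$$

Next we define random pairs of sets. Fix $\eta>0$, and give each coordinate three independent Poisson variables with means $\eta a$, $\eta(1-a)$, $\eta(r-a)$. The coordinate belongs to $X$ if the first or second is nonzero, and to $Y$ if the first or third is nonzero. Let $P$ be the law of $(X,Y)$, with marginals $P_X,P_Y$. Define $Q$ in the same way from the means $\eta s$, $\eta(1-s)$, $\eta(1-s)$. Both marginals of $Q$ equal $P_X$.

**Theorem 1.** *Let $s<j$. Fix a shape and numbers $1\le c_1\le c_2$, and put $m=c_2/c_1$. Assume that*
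$$g_2(q)\le c_1U+c_2V\quad\text{for all admissible counts},\tag{H1}$$
$$\frac{(1-a+a(1-b)v)^2}{jv}\le\frac{(1-s)^2}{s}\quad\text{for }(1-b)^{m-1}\le v\le1.\tag{H2}$$
*Then for all $D$, all $\eta$ and all $\mathcal A,\mathcal B\subseteq\{0,1\}^D$,*
$$P(\mathcal A\times\mathcal B)^{c_1+c_2}\le Q(\mathcal A\times\mathcal A)\,P_X(\mathcal A)^{c_1-1}P_Y(\mathcal B)^{c_2}.\tag{5}$$

**Proof:** See Appendix A. ∎

For the nested shape (H2) is automatic, because its left side is $(1-j)^2v/j$ and $s<j$.

## 3 Locality Sensitive Hashing (LSH)

**Definition.** A distribution over functions $h$ on the nonempty subsets of $\{1,\dots,D\}$ is *$(\sigma,s,p_1,p_2)$-sensitive* if

- $\mathcal S(W_1,W_2)\ge\sigma$ implies $\Pr[h(W_1)=h(W_2)]\ge p_1$, and
- $\mathcal S(W_1,W_2)\le s$ implies $\Pr[h(W_1)=h(W_2)]\le p_2$.

Here $0<p_2<p_1$, and the exponent is $\rho=\log p_1/\log p_2$. The *approximation factor* is $\sqrt{(1-s)/(1-\sigma)}$, the ratio of the far and near Euclidean distances after normalization.

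**Fact** [12]. For constant $p_1,p_2$, such a family solves approximate near neighbor search on $N$ points with $O(N^\rho\log N)$ hash and similarity evaluations per query.

We define $\rho_{\rm opt}(\sigma,s)$ as the infimum of $\liminf_{D\to\infty}\rho$ over all sequences of sensitive families with $\log(1/p_2)=o(D)$. Excluding extremely small $p_2$ is customary in LSH lower bounds [13].

### 3.1 MinHash and SimHash

MinHash has collision probability $\mathcal R$, and SimHash has collision probability $1-\arccos(\mathcal S)/\pi$. By (1), MinHash achieves [14]
$$\rho_{\rm min}=\frac{\log\sigma^2}{\log\frac{s}{2-s}}.$$

### 3.2 Spherical LSH

On arbitrary real vectors, spherical and cross-polytope LSH [3, 4] approach the exponent
$$\rho_{\rm sph}=\frac{1-\sigma}{1+\sigma}\cdot\frac{1+s}{1-s}.$$
See [5] for a recent exposition.

## 4 Theoretical Comparisons

### 4.1 Poisson Hashing as an LSH for Cosine Similarity

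Fix $q>1$. For $f\ge1$, let $\kappa(f)>f$ solve $I(\kappa;f)=I(q)$. Then $\kappa(1)=q$, the function $\kappa(f)$ increases, and $\kappa(f)/f$ decreases. Choose a large $\lambda$ and a small $\zeta>0$, and hash as follows.

1. Cut the axis $\log|W|$ into windows of length $\log r_0+\zeta$, with a uniformly random shift. If $W$ lies in the window that starts at $\log f_0$, put $f=|W|/f_0$.
2. For each window, draw a sequence of independent *filters*. A filter gives every coordinate an independent Poisson weight of mean $\lambda/f_0$. The set $W$ *passes* if its total weight is at least $\lambda\kappa(f)$.
3. Output the window of $W$ and the index of the first filter that $W$ passes.

The filter is a Poisson version of the supermajority filter of [1], and taking the first passed filter is a standard device [9, 10]. Here the thresholds give all sizes the same passing rate in the exponent, and the analysis must cover all shapes at once.

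Define
$$g_1(q)=I\big(\kappa(r_0)-q;\,r_0-1\big),\qquad \rho_{\rm Poi}=\inf_{q>1}\frac{g_1(q)}{g_2(q)}.\tag{6}$$
For the nested shape with $k=\kappa(r_0)$, we have $U=V=g_1(q)$.

**Theorem 2.** *For all $0<s<\sigma<1$ and $\varepsilon>0$, Poisson hashing achieves $\rho\le\rho_{\rm Poi}+\varepsilon$, with $p_1,p_2$ independent of $D$. Moreover, $\rho_{\rm Poi}\le\min\{\rho_{\rm sph},\ \log\sigma^2/\log s\}$.*

**Proof:** See Appendix B. ∎

### 4.2 Worst Case Gap Analysis

Theorem 1 applies to the buckets of any hash function.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\rho_{\rm opt}\ge1/(c_1+c_2)$.*

**Proof:** Let $\gamma>1$. By (4), replacing $s$ by a sufficiently close $s'<s$ multiplies $g_2$ by at most $\gamma$. So Theorem 1 holds for $s'$ with constants $\gamma c_1,\gamma c_2$. Put $C=\gamma(c_1+c_2)$.

Generate pairs from $P$, and from $Q$ with $s'$ in place of $s$, on $\lfloor D/2\rfloor$ coordinates. Add to every set one fixed block of $\lceil\varepsilon\eta D/2\rceil$ other coordinates. As $D\to\infty$ and then $\eta\to0$, the two cosines tend to
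$$\frac{a+\varepsilon}{\sqrt{(1+\varepsilon)(r+\varepsilon)}}>\sigma\qquad\text{and}\qquad\frac{s'+\varepsilon}{1+\varepsilon}.$$
Fix $\varepsilon$ so that the second is below $s$, and then fix a small $\eta$. By Chernoff bounds, $P$-pairs are near and $Q$-pairs are far, except with probability $e^{-\Omega(D)}$.

Apply (5) with $\mathcal A=\mathcal B$ the collection of sets that fall in a given bucket after padding. Take $C$-th roots, sum over buckets and average over $h$. The three exponents on the right sum to 1, so Hölder's inequality gives
$$(1-e^{-\Omega(D)})\,p_1\le\big(p_2+e^{-\Omega(D)}\big)^{1/C}.$$
If $p_2>1/2$, we first concatenate independent hashes until $p_2\in(1/4,1/2]$, which preserves $\rho$. Hence $\rho\ge1/C-o(1)$. Now let $\gamma\to1$. ∎

Choosing the shape and the constants optimally gives the main result.

**Theorem 3.** *If $\sigma^2(2-s)\ge1$, and in particular if the approximation factor is at least $\sqrt{2+\sqrt2}\approx1.848$, then*
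$$\rho_{\rm opt}=\rho_{\rm Poi}.$$
*More precisely, there are two regimes.*

**Spherical regime.** *If $\sigma\le\frac{2s}{1+s^2}$ and $1-s\ge2(1-\sigma)$, then $\rho_{\rm opt}=\rho_{\rm Poi}=\rho_{\rm sph}$.*

**Poisson regime.** *If $\sigma>\frac{2s}{1+s^2}$, then $\rho_{\rm Poi}<\rho_{\rm sph}$, and the infimum in (6) is attained at some $q_*>1$. Let $k_*$ be the corresponding $\kappa(r_0)$, and put*
$$p=\log(jk_*)\Big/\log\frac{(1-j)k_*}{k_*-q_*}.$$
*If also $s<\sigma^2$, then*
$$\frac1{\rho_{\rm Poi}}\le\frac1{\rho_{\rm opt}}\le\frac1{\rho_{\rm Poi}}+\max\Big\{0,\,1-\frac1{p\,\rho_{\rm Poi}}\Big\}.\tag{7}$$
*The last term vanishes when $p\,\rho_{\rm Poi}\le1$, which holds when $\sigma^2(2-s)\ge1$.*

**Proof:** See Appendix C. ∎

In the spherical regime, then, binary, nonnegative and arbitrary real vectors have the same optimal exponent.

### 4.3 Restricted Worst Case Gap Analysis

Shrivastava and Li observed that $z=\sqrt r+1/\sqrt r$ is often at most 2.1 in real data, and that this assumption improves the guarantee for MinHash. With overwhelming probability, the pairs in the proof of Corollary 1 have size ratio at most $r_0$, so $z\le\sigma+1/\sigma$. Their density can be any sufficiently small constant. This gives the following.

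**Corollary 2.** *For $\sigma\ge0.73$, the lower bounds of Theorem 3 hold even for families that need only be sensitive on pairs with $z\le2.1$ and with density below a fixed positive constant.*

### 4.4 Low Similarity Gap Analysis

**Theorem 4.** *Fix any $\sigma\in(0,1)$. Then $\rho_{\rm opt}=\rho_{\rm Poi}$ for all sufficiently small $s$, and as $s\to0$,*
$$\rho_{\rm opt}=(1+o(1))\frac{\log\sigma^2}{\log s}=(1+o(1))\,\rho_{\rm min}.$$

**Proof:** See Appendix D. ∎

By (1), an LSH for resemblance thresholds $R_1>R_2$ is also an LSH for the cosine thresholds $\sigma=\sqrt{R_1}$ and $s=2R_2/(1+R_2)$. So MinHash is asymptotically optimal for its own similarity as well.

**Corollary 3.** *For fixed $R_1$ and $R_2\to0$, the optimal LSH exponent for resemblance on sets of arbitrary sizes is $(1+o(1))\log R_1/\log R_2$.*

## 5 Numerical Comparison

The table evaluates the formulas at $\sigma=0.9$. Theorem 3 covers every row.

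| $s$ | SimHash | MinHash | Spherical | **Optimum** | Earlier lower bound |
|---|---|---|---|---|---|
| 0.7 | 0.531 | 0.340 | 0.298 | **0.298** | 0.295 |
| 0.5 | 0.382 | 0.192 | 0.158 | **0.157** | 0.152 |
| 0.1 | 0.245 | 0.072 | 0.064 | **0.054** | 0.046 |
| 0.01 | 0.226 | 0.040 | 0.054 | **0.030** | 0.023 |

The transition occurs at $s\approx0.627$. These numbers are exponents only. The cost of evaluating a Poisson hash grows exponentially with $\lambda$, and we make no claim about its practical speed.

## 6 Conclusion

For approximation factors of at least $\sqrt2$, an LSH for cosine similarity can profit from binary data exactly when $\sigma>2s/(1+s^2)$. For factors of at least 1.85, the optimal exponent is (6). As the far threshold tends to zero, MinHash approaches the optimum.

We have not determined $\rho_{\rm opt}$ at all thresholds. Theorem 1 needs $c_1\ge1$, which can fail for small approximation factors. There we expect far pairs among the larger sets to matter too. Our lower bounds also concern LSH families in the sense of [12, 14]. They do not restrict data-dependent hashing [4], or data structures that treat queries and stored sets differently [1].

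## Appendix

We use one piece of notation throughout. Let $q,k>0$, with $k>q$ if $a=1$, and let $n$ minimize $T$. Then there are *potentials* $\alpha,\beta>0$ with
$$n=a\alpha\beta,\qquad q-n=(1-a)\alpha,\qquad k-n=(r-a)\beta.$$
For $a<1$ this is the equation $\partial_nT=0$, and for $a=1$ it defines $\alpha,\beta$. With $w=1-b+b\alpha$, the minimized $T$ satisfies
$$q=\alpha(1-a+a\beta),\quad k=r\beta w,\quad \partial_qT=\log\alpha,\quad\partial_kT=\log\beta.\tag{8}$$
We always write $C=c_1+c_2$.

## A Proof of Theorem 1

We first extend (H1) to two different counts, and then apply the extension coordinate by coordinate. Define
$$F(q,q')=2\min_{0\le x\le\min(q,q')}\big[I(x;s)+I(q-x;1-s)+I(q'-x;1-s)\big]-I(q)-I(q').$$
For $q,q'>0$, the minimizer $n_s$ satisfies
$$n_s=sAA',\qquad q-n_s=(1-s)A,\qquad q'-n_s=(1-s)A'$$
for some $A,A'>0$. It follows that $\partial_qF=2\log A-\log q$ and $F(q,q)=2g_2(q)$.

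**Lemma 1.** *Assume the hypotheses of Theorem 1. For admissible $(q,k,n)$ and $(q',k,n')$, with primes marking quantities of the second triple,*
$$F(q,q')\le\Psi:=c_1(U+U')+c_2(V+V').$$

**Proof:** *Step 1: growth at infinity.* Put $\bar n=nn'/k$, with $\bar n=0$ if $k=0$. The quantity $T+T'-I(k;r)$ is the sum of $I(q-n;1-a)$, $I(q'-n';1-a)$ and the four terms $I(xx'/k;yy'/r)$ with
$$(x,y)\in\{(n,a),(k-n,r-a)\},\qquad(x',y')\in\{(n',a),(k-n',r-a)\}.$$
We drop one term and merge two pairs by the log-sum inequality, obtaining
$$I(\bar n;j)+I(q-\bar n;1-j)+I(q'-\bar n;1-j)\le T+T'-I(k;r).$$
Taking $x=\bar n$ in $F$ and using $s<j$ therefore gives
$$F\le U+V+U'+V'+(q+q')\log(j/s)+2.\tag{9}$$

We claim that for each $\gamma>1$, $\gamma\Psi-F\to\infty$ as $t=q+q'+k\to\infty$. Along sequences with $\Psi/t\to\infty$, this follows from (9).

Along sequences with $\Psi=O(t)$, (2) forces all five counts to be $(1+o(1))k$. Hence $U,U'\ge k\log(1/a)-o(k)$ and $V,V'\ge k\log(1/b)-o(k)$. Letting $q=k=n\to\infty$ in (H1) gives $c_1\log(1/a)+c_2\log(1/b)\ge\log(1/s)$. Since $ab=j$, (9) now yields $\Psi-F\ge-o(k)$. Also $\Psi=\Omega(k)$, which proves the claim.

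*Step 2: an extremal counterexample.* Suppose that the lemma fails. Choose $\gamma_0>1$ and $0<\varepsilon<2(j-s)$ so that the set $\{\gamma_0\Psi\le F-\varepsilon\}$ is nonempty. By Step 1 it is compact. On it $\Psi>0$, since $\Psi=0$ forces $q=q'=1$ and $F=0$.

Let $\gamma>1$ be the maximum of $(F-\varepsilon)/\Psi$ on this set, and replace $c_1,c_2$ by $\gamma c_1,\gamma c_2$. The hypotheses still hold, now with $c_1,c_2>1$, and $\Psi-F$ attains the global minimum value $-\varepsilon$. Fix a minimizer. By (H1) it has $q\ne q'$, say $q>q'$.

This minimizer is interior. If $k=\max(n,n')$, then increasing $k$ by a small $h$ changes $\Psi$ by a positive multiple of $h\log h$ plus $O(h)$, which is negative. If $q'=0$, then increasing $q'$ and $n'$ by $h$ changes $\Psi$ by $c_2h\log h+O(h)$. By the log-sum inequality, it changes $F$ by at least $h\log h-O(h)$. As $c_2>1$, this again lowers $\Psi-F$. Finally, $n$ and $n'$ minimize $T$ and $T'$, so both triples have potentials.

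*Step 3: stationarity.* The derivatives in $q$ and $q'$ give
$$C\log\frac{\alpha}{\alpha'}=2\log\frac{A}{A'}+(c_1-1)\log\frac q{q'}.\tag{10}$$
The derivative in $k$ gives $C\log(\beta\beta')=2c_2\log(k/r)$. Since $(k/r)^2=\beta\beta'ww'$, we obtain
$$\beta\beta'=(ww')^m,\qquad v:=r\beta\beta'/k=(ww')^{(m-1)/2}.\tag{11}$$

Now scale all counts, including $n_s$, by a common factor. The derivative of $\Psi-F$ in this direction vanishes, and $x\,\partial_xI(x;y)=I(x;y)+x-y$. Therefore
$$\varepsilon=c_1(r-a)(\beta+\beta'-2)+c_2(1-a)(\alpha+\alpha'-2)-\big[q+q'-2n_s-2(1-s)\big].\tag{12}$$

*Step 4: $\bar n\ge n_s$.* Put $Z=1-a+a(1-b)v$. Substituting the potentials gives
$$\bar n=jv\alpha\alpha',\qquad q-\bar n=Z\alpha,\qquad q'-\bar n=Z\alpha'.\tag{13}$$

Suppose first that $ww'<1$. Since $w,w'>1-b$, the number $v$ lies in the range of (H2). Hence
$$\frac{(q-\bar n)(q'-\bar n)}{\bar n}=\frac{Z^2}{jv}\le\frac{(1-s)^2}s=\frac{(q-n_s)(q'-n_s)}{n_s}.$$
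The function $(q-x)(q'-x)/x$ decreases on $(0,q')$, so $\bar n\ge n_s$.

Suppose next that $ww'\ge1$. Then $w+w'\ge2$, so $\alpha+\alpha'\ge2$. By (11), $\beta+\beta'\ge2$ and $v\ge1$. The identity $n+n'-2\bar n=(k-n)+(k-n')-2(k-n)(k-n')/k$ gives
$$q+q'-2\bar n=2(1-j)+(1-a)(\alpha+\alpha'-2)+(r-a)(\beta+\beta'-2)-\frac{2(r-a)^2}{r}(v-1).$$
By (12) and $c_1,c_2\ge1$, the right side is at most $q+q'-2n_s+\varepsilon-2(j-s)$. So again $\bar n\ge n_s$.

*Step 5: contradiction.* The function $(q-x)/(q'-x)$ increases on $[0,q')$. By Step 4 and (13),
$$\alpha/\alpha'\ge A/A'\ge q/q'>1.$$
Then (10) forces $C\le c_1+1$, which contradicts $c_2>1$. ∎

We now pass to relative entropy, as is usual for hypercontractive and Brascamp–Lieb inequalities [2, 7]. The device of conditioning on the past of one sequence and the future of another goes back to Csiszár and Körner [11].

**Lemma 2.** *Assume the hypotheses of Theorem 1. Let $\pi\ll P$ have marginals $\mu,\nu$. There is a coupling $\pi^*$ of $\mu$ with itself such that*
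$$\mathrm{KL}(\pi^*\|Q)\le C\,\mathrm{KL}(\pi\|P)-(c_1-1)\mathrm{KL}(\mu\|P_X)-c_2\mathrm{KL}(\nu\|P_Y).\tag{14}$$

**Proof:** The spaces are finite. By continuity and compactness, we may assume that $d\pi/dP$ is positive on the support of $P$, and we may allow an arbitrarily small additive error.

*Subdivision.* Write each coordinate as the OR of $M$ independent cells, each generated as in Section 2 with $\theta=\eta/M$ in place of $\eta$. Lift $\pi$ to the cells by keeping its density. This preserves $\mathrm{KL}(\pi\|P)$ and cannot decrease the two marginal divergences. Projecting a coupling back cannot increase its divergence. So it suffices to prove (14) on the cells with error $O(1/M)$. The lifted density is bounded above and below, uniformly in $M$.

*Splitting the near cost.* Draw $(X,Y)\sim\pi$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. The same construction applied to $P$ gives a *reference* law, which is a product over cells. Write $d(\cdot\mid\cdot)$ for the expected divergence of a conditional law from the reference conditional law. By convexity, $d$ cannot increase when we delete conditioning variables on which the reference conditional law does not depend.

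Put $\mathcal U=d(Y\mid X)$, $\mathcal V=d(X\mid Y)$ and $H_i=(X'_{<i},X_{>i})$. Define
$$u_i=d(Y_i\mid X_i,H_i),\qquad v_i=d(X_i\mid Y_i,H_i),$$
and define $u_i',v_i'$ with $X_i'$ in place of $X_i$. Expand the first and third quantities below by the chain rule in increasing order of $i$, and the other two in decreasing order. Deleting conditioning variables gives
$$\begin{aligned}\mathcal U+\mathcal V&=d(Y,X'\mid X)\ge\textstyle\sum_i(u_i+v_i'),\\ \mathcal U+\mathcal V&=d(Y,X\mid X')\ge\textstyle\sum_i(u_i'+v_i),\\ \mathcal V&=d(X'\mid Y,X)\ge\textstyle\sum_iv_i',\\ \mathcal V&=d(X\mid Y,X')\ge\textstyle\sum_iv_i.\end{aligned}$$
Adding these with weights $c_1,c_1,c_2-c_1,c_2-c_1$ yields
$$\sum_i\big[c_1(u_i+u_i')+c_2(v_i+v_i')\big]\le2(c_1\mathcal U+c_2\mathcal V).\tag{15}$$

*One cell.* Given $H_i$, write the probabilities of the events $X_i=1$, $X_i'=1$, $Y_i=1$, $X_iY_i=1$, $X_i'Y_i=1$ as $\theta q,\theta q',\theta k,\theta n,\theta n'$. These counts are admissible. They are bounded uniformly in $M$, by the density bounds.

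A divergence between probability vectors equals $\sum_zI(x_z;y_z)$. The nonzero outcomes of a cell have reference probabilities $\theta(a,1-a,r-a)$, up to factors $1+O(\theta)$. The zero outcome contributes $O(\theta^2)$. Therefore
$$u_i=\theta\,\mathbb EU+O(\theta^2),\qquad v_i=\theta\,\mathbb EV+O(\theta^2),$$
and likewise with primes.

Let $\xi_i$ be the coupling of the conditional laws of $X_i$ and $X_i'$ that gives mass $\theta n_s$ to $(1,1)$. Let $e_i$ be the expectation of twice its divergence from the cell law of $Q$, minus the divergences of its two marginals. The same expansion gives $e_i=\theta\,\mathbb EF(q,q')+O(\theta^2)$. There are $MD$ cells, so Lemma 1 and (15) give
$$\sum_ie_i\le2(c_1\mathcal U+c_2\mathcal V)+O(1/M).\tag{16}$$

*Building the far coupling.* Start a Markov chain from $\mu$. At step $i$, regard the other cells as the value of $H_i$, and replace cell $i$ according to $\xi_i$. By induction, the state after step $i$ has the law of $(X'_{\le i},X_{>i})$. So the joint law $\pi^*$ of the first and last states couples $\mu$ with itself.

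These two states determine the whole path. Apply the chain rule to the forward chain and to the reversed chain, and add the results:
$$2\big[\mathrm{KL}(\pi^*\|Q)-\mathrm{KL}(\mu\|P_X)\big]=\sum_ie_i.$$
Since $\mathcal U=\mathrm{KL}(\pi\|P)-\mathrm{KL}(\mu\|P_X)$ and $\mathcal V=\mathrm{KL}(\pi\|P)-\mathrm{KL}(\nu\|P_Y)$, (16) proves (14). ∎

To prove (5), assume $P(\mathcal A\times\mathcal B)>0$ and let $\pi$ be $P$ conditioned on $\mathcal A\times\mathcal B$. Then $\mathrm{KL}(\pi\|P)=-\log P(\mathcal A\times\mathcal B)$. The laws $\mu,\nu,\pi^*$ are supported on $\mathcal A$, $\mathcal B$, $\mathcal A\times\mathcal A$. A law supported on a set of reference probability $x$ has divergence at least $\log(1/x)$. Substituting in (14) gives (5). ∎

## B Proof of Theorem 2

### B.1 The nested shape is the worst

**Lemma 3.** *Fix $q>1$. For a shape with $r>1$, take $k=\kappa(r)$ and the minimizing $n$. Then $\alpha>1$ and $\beta>w>1$. Moreover, for every $r\in[1,r_0]$, the minimized cost satisfies $T(r)\le I(q)+g_1(q)$.*

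**Proof:** Let $r>1$ and put $y=k/r=\beta w$, so that $1<y<q$ and $rI(y)=I(q)$. If $\alpha\le1$, then (8) gives $\beta>1$ and $y\ge\alpha\beta\ge q$, which is false. So $\alpha>1$ and $1<w\le\alpha$.

Suppose that $\beta\le w$. Then $k\ge r\beta^2$. Also $q\ge\beta^2$. This is clear if $\beta\le1$. If $\beta>1$, it follows from $a\ge b$ and
$$q\ge\Big(1+\frac{\beta-1}b\Big)\big(1+b(\beta-1)\big)\ge\beta^2.$$
Since $\alpha\ge\beta$,
$$k-q=(r-a)\beta-(1-a)\alpha\le(r-1)\beta\le(\sqrt r-1)(\sqrt k+\sqrt q).$$
This says that $\sqrt r(\sqrt y-1)\le\sqrt q-1$. The function $I(x^2)/(x-1)^2$ is strictly increasing for $x>1$, because the second derivative of $I(x^2)$ is $4+4\log x$. Hence $rI(y)<I(q)$, a contradiction.

For the last claim, note that $da/dr=b/2$ and $\kappa'(r)=(y-1)/\log y$. For $1<r<r_0$, the envelope theorem gives
$$T'(r)=\kappa'\log\beta-\frac{(\beta-1)(1+w)}2=\log\beta\left[\int_0^1\beta^uw^u\,du-\frac{1+w}2\int_0^1\beta^u\,du\right].$$
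The ratio of the two integrals increases with $\beta$ and equals $(1+w)/2$ at $\beta=w$. So $T'\ge0$. Finally, the choice $n=q$ shows that $\limsup_{r\uparrow r_0}T(r)\le T(r_0)=I(q)+g_1(q)$. ∎

### B.2 Collision probabilities

Two sets in one window collide with probability $\Pr[\text{both pass}]/\Pr[\text{at least one passes}]$. The denominator is $\exp(-\lambda I(q)+o(\lambda))$, uniformly over the window.

*Far pairs.* Sets in different windows never collide. In one window, let the normalized sizes be $f,f'\ge1$ and the normalized intersection be $t\le s\sqrt{ff'}$. For $A,A'\ge1$, Markov's inequality bounds the probability that both pass by $e^{-\lambda B}$, where
$$B=\kappa(f)\log A+\kappa(f')\log A'-f(A-1)-f'(A'-1)-t(A-1)(A'-1).$$
The last product is at most $\frac s2[f(A-1)^2+f'(A'-1)^2]$. Choose $A,A'$ as in (3) for $q_f=\kappa(f)/f$ and $q_{f'}$. Then $B$ is at least the average of $f[g_2(q_f)+I(q_f)]$ and its primed version.

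By (4), $g_2''/I''$ decreases, so $g_2/I$ decreases on $(1,\infty)$. Since $1<q_f\le q$ and $fI(q_f)=I(q)$, we get $B\ge I(q)+g_2(q)$. So we may take
$$p_2=\exp(-\lambda g_2(q)+o(\lambda)).$$

*Near pairs.* The size ratio $r$ is at most $r_0$. With probability $\zeta/(\log r_0+\zeta)$, the smaller set has $f<e^\zeta$, and then both sets share a window.

For fixed sizes, the probability that both pass increases with the intersection. Indeed, let $N,N'$ be the two Poisson totals. The derivative of $\mathbb E[\phi(N)\psi(N')]$ in the mean of their common part is $\mathbb E[(\phi(N+1)-\phi(N))(\psi(N'+1)-\psi(N'))]$, which is nonnegative for increasing $\phi,\psi$. So we may take the three Poisson means to be $\lambda f(a,1-a,r-a)$.

Consider the counts $\lambda f(n,q-n,\kappa(r)-n)$. Round the last two down, round the first up, and add one to the first. Both sets then pass, since $fq\ge\kappa(f)$ and $f\kappa(r)\ge\kappa(fr)$. The potentials are uniformly bounded: $1\le\alpha\le q$ and $1\le\beta\le\kappa(r_0)/(1-\sigma)$. By Stirling's formula, these counts have probability at least $\exp(-\lambda fT(r)-o(\lambda))$, uniformly in $f$ and $r$. By Lemma 3 we may take
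$$p_1=\exp\big(-\lambda[e^\zeta(I(q)+g_1(q))-I(q)]-o(\lambda)\big).$$
Letting $\lambda\to\infty$ and then $\zeta\to0$ gives $\rho\to g_1(q)/g_2(q)$.

### B.3 The two ends of the range of $q$

Write $k=\kappa(r_0)$. For $q=1+u$ with $u\downarrow0$, solving $I(k;r_0)=I(q)$ gives $k=r_0+u/\sigma-(1-\sigma)u^2/(6\sigma)+O(u^3)$. With (4) and (6), this yields
$$\frac{g_1(q)}{g_2(q)}=\rho_{\rm sph}\left[1-\frac u3\left(\frac\sigma{1+\sigma}-\frac{2s}{(1+s)^2}\right)+O(u^2)\right].\tag{17}$$
The inner parenthesis is positive exactly when $\sigma>2s/(1+s^2)$.

As $q\to\infty$, we have $k/q\to1$. Put $x=k-q$. The two expressions $g_1=U=V$ read
$$g_1=I(x;r_0-1)=q\log r_0-q\log\Big(1+\frac xq\Big)+x\log\frac{x}{(1-j)k}.$$
Consequently, for large $q$,
$$g_1\sim q\log r_0,\qquad x=\Omega(q/\log q),\qquad g_1\le q\log r_0-x.\tag{18}$$
By (3), $g_2=q\log(1/s)-O(\sqrt q)$. So $g_1/g_2$ tends to $\log\sigma^2/\log s$, and is strictly below this limit for large $q$. This completes the proof. ∎

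## C Proof of Theorem 3

### C.1 Reducing (H1) to one variable

Let $m=c_2/c_1>1$ and $p=m+1$. For every $t>0$, we have $I(x;y)\ge x\log t-y(t-1)$, with equality when $x=ty$. Take any $\alpha>0$ and put $w=1-b+b\alpha$. Apply the inequality to the three terms of $V$ in (2) with $t=\alpha/w,\ 1/w,\ \alpha$, and to $I(k;r)$ with $t=w^p$. Since $(U+mV)/p=V+(I(k;r)-I(q))/p$, we get
$$\frac{c_1U+c_2V}{C}\ge\varphi(q):=\sup_{\alpha>0}\Big[q\log\alpha-(1-a)(\alpha-1)-\frac rp(w^p-1)\Big]-\frac{I(q)}p.\tag{19}$$
Equality holds for counts whose potentials satisfy $\beta=w^m$.

Thus (H1) follows if $\Delta=C\varphi-g_2$ is nonnegative. The maximizer in (19) satisfies $q=\alpha(1-a+aw^m)$, and $\varphi'=\log\alpha-(\log q)/p$. In particular, $\Delta(1)=\Delta'(1)=0$.

Regard the following as functions of $q$:
$$Z=1-a+a(1-b)w^{m-1},\qquad \omega=1-\frac{1-a}Z,\qquad y=1-\frac{1-b}w,\qquad E=\Big(\frac1Z\frac{dq}{d\alpha}\Big)^2.$$
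From $dq/d\alpha=p(1-a+aw^m)-mZ$, we find $Cq\varphi''=c_2/\sqrt E$. By (4), $\Delta''$ has the sign of
$$J(q)=c_2^2\Big(1+\frac{4sq}{(1-s)^2}\Big)-E(q).$$
We have $E(0)=1$, and one more differentiation gives
$$E'(q)=2pj\,w^{m-1}Z^{-2}\big[1+(m-1)(1-\omega)y\big].\tag{20}$$
For the nested shape, $E'=2pj\,w^{1-m}/(1-j)^2$ is strictly decreasing, so $J$ is strictly convex.

### C.2 The Poisson regime

By B.3, the ratio $g_1/g_2$ goes strictly below both of its limiting values. So $\rho_{\rm Poi}<\rho_{\rm sph}$, and the infimum is attained at some $q_*>1$.

Use the nested shape, and let $\beta,w$ belong to the counts $(q_*,k_*,q_*)$. By Lemma 3, $m:=\log\beta/\log w>1$. Since $\beta w=jk_*$ and $w=(1-j)k_*/(k_*-q_*)$, the number $p=m+1$ is the one in the theorem. Put
$$C=1/\rho_{\rm Poi},\qquad c_1=C/p,\qquad c_2=mc_1.$$

By (19), $\varphi\le g_1$ on $(1,\infty)$, with equality at $q_*$. Also $Cg_1-g_2\ge0$ there, with equality at $q_*$. Hence $\Delta(q_*)=\Delta'(q_*)=0$.

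By Rolle's theorem, $J$ has two zeros $u_1<u_2$ in $(1,q_*)$. Being strictly convex, $J$ is negative between them and positive outside. So $\Delta$ is convex on $[0,u_1]$ and on $[u_2,\infty)$, and it has a double zero in each interval. It is therefore nonnegative on both. On $[u_1,u_2]$ it is concave with nonnegative endpoint values. This proves (H1). Moreover, $J(0)>0$ gives $c_2>1$.

If $s<j$, Corollary 1 applies with the constants $\max(1,c_1)$ and $c_2$. Together with Theorem 2, this proves (7).

Finally, (H1) at $q=k=0$ reads $c_1(r_0-1)\ge1-s$. So $c_1\ge1$ whenever $\sigma^2(2-s)\ge1$.

### C.3 The spherical regime

The assumption $1-s\ge2(1-\sigma)$ is equivalent to $\tau\ge(1-\sigma)/\sigma$, and it implies $s<j$. Put
$$c_2=\frac{\tau}{1-\sigma},\qquad c_1=\sigma c_2,\qquad m=\frac1\sigma.$$
Then $1\le c_1<c_2$ and $C=1/\rho_{\rm sph}$.

We choose the shape so that the third derivative of $\Delta$ vanishes at 1:
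$$b=\frac{2s(1+\sigma)^2}{(1+s)^2}-\sigma=\frac{1+j-\tau^2(1+\sigma)^2}{2},\qquad a=\frac jb,\qquad r=\frac j{b^2}.$$
We have $b<\sigma$ because $s<\sigma$, and $b\ge j$ because $\sigma\le2s/(1+s^2)$. So this is a valid shape. The bound on $\tau$ gives
$$b\le\frac{3j-1}{2j}.\tag{21}$$
With $b\ge j$, this implies $j\ge1/2$, so $m\le\sqrt2$.

*Proof of (H1).* At $q=1$ we have $w=1$, $Z=1-j$ and $y=b$. Hence
$$E(1)=\frac1{(1-\sigma)^2},\qquad E'(1)=\frac{2(\sigma+b)}{(1-j)^2}.$$
Our choices make $J(1)=J'(1)=0$. If $a=1$, then $J\ge0$ by convexity, so $\Delta\ge0$, and (H2) is automatic. Assume from now on that $a<1$.

The derivatives of $\log Z$, $\omega$, $y$ with respect to $\log w$ are $(m-1)\omega$, $(m-1)\omega(1-\omega)$, $1-y$. Logarithmic differentiation of (20) shows that $E''$ has the sign of
$$L=2-\frac\omega{1-\omega}-y\big[1+(m-1)(3\omega-1)\big].$$
Both $\omega$ and $y$ increase with $q$, and the bracket is positive because $m<2$. So $L$ decreases.

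At $q=1$,
$$\frac\omega{1-\omega}=\frac{j(1-b)}{b-j}\ge2-b,$$
because $j(1-b)-(2-b)(b-j)=(1-b)^2+(3j-1-2jb)\ge0$ by (21). Thus $\omega(1)>1/2$ and $L(1)\le0$.

It follows that for some $q_0\in[0,1]$, $J$ is concave on $[0,q_0]$ and convex on $[q_0,\infty)$. Its double zero at 1 makes it nonnegative on the second interval. Since $J(0)=c_2^2-1>0$, it is nonnegative on the first as well. So $\Delta$ is convex, and $\Delta\ge0$.

*Proof of (H2).* Put $\delta=m-1\in(0,1)$. By (21), $1-b\ge(m^2-1)/2\ge\delta$. For $v$ in the range of (H2), the number $x=\frac12\log(1/v)$ therefore satisfies
$$0\le x\le\tfrac\delta2\log\tfrac1\delta,\qquad x^2\le\delta/4.$$
Hence $\cosh^2x\le e^{x^2}\le1+\delta=1/\sigma$. With $\omega=\omega(1)>1/2$, the left side of (H2) is
$$\frac{(1-j)^2}j\big[(1-\omega)e^x+\omega e^{-x}\big]^2\le\frac{(1-j)^2}j\cosh^2x\le\frac{(1-\sigma^2)^2}{\sigma^3}.$$
Since $s\le2\sigma-1$, the right side of (H2) is at least $4(1-\sigma)^2/(2\sigma-1)$. So (H2) follows from
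$$4\sigma^3-(1+\sigma)^2(2\sigma-1)=(1-\sigma)^2(1+2\sigma)\ge0.$$

Corollary 1 now gives $\rho_{\rm opt}\ge\rho_{\rm sph}$, and Theorem 2 gives $\rho_{\rm opt}\le\rho_{\rm Poi}\le\rho_{\rm sph}$.

### C.4 The opening statement

If $\sigma^2(2-s)\ge1$, then $s\le2-\sigma^{-2}\le2\sigma-1<\sigma^2$. So one of the two regimes applies and gives equality.

If $1-s\ge(2+\sqrt2)(1-\sigma)$, then $\sigma\ge1/\sqrt2$, and hence $(1+\sigma)/\sigma^2\le2+\sqrt2$. Thus $1-s\ge(1-\sigma^2)/\sigma^2$, which is the condition $\sigma^2(2-s)\ge1$. ∎

## D Proof of Theorem 4

For small $s$ we are in the Poisson regime, with $s<j$. Put $\ell=\log(1/s)$. Theorem 2 gives $\rho_{\rm Poi}\le(\log r_0)/\ell\to0$.

By (4), $g_2\le I$. The function $g_1/I$ does not depend on $s$ and is bounded away from zero on bounded subsets of $(1,\infty)$. So $q_*\to\infty$. By (3), $g_2(q_*)\le q_*\ell$, and (18) then gives
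$$\rho_{\rm Poi}=(1+o(1))\frac{\log r_0}{\ell}.$$

It remains to show that $p\,\rho_{\rm Poi}\le1$ for small $s$. By C.2, $(q_*,k_*)$ is an interior minimizer of $c_1U+c_2V-g_2$, with value zero. Put $x=k_*-q_*$. The scaling argument that gave (12) now gives
$$c_1\big(x-(r_0-1)\big)=(1-s)(A-1).$$
Since $c_1(r_0-1)\ge1-s$ and $sA^2\le q_*$, we get $x\le(r_0-1)\sqrt{q_*/s}$. By (18), $x=\Omega(q_*/\log q_*)$. Together these imply $\log q_*=O(\ell)$.

Finally, $k_*/x\to\infty$, so the formula for $p$ gives $p=o(\log q_*)=o(\ell)$. Hence $p\,\rho_{\rm Poi}\to0$, and (7) completes the proof. ∎

## References

[1] T. D. Ahle and J. B. T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. In *FOCS*, 2020. arXiv:1904.04045.

[2] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4, 1976.

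[3] A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, and L. Schmidt. Practical and optimal LSH for angular distance. In *NIPS*, 2015.

[4] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

[5] L. Becchetti, A. Clementi, L. Gualà, E. Natale, L. Pepè Sciarria, and A. Straziota. A tour of locality sensitive filtering on the sphere. arXiv:2604.24323, 2026.

[6] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[7] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.

[8] M. S. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[9] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In *SODA*, 2017.

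[10] T. Christiani and R. Pagh. Set similarity search beyond MinHash. In *STOC*, 2017. arXiv:1612.07710.

[11] I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Transactions on Information Theory*, 24, 1978.

[12] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, 1998.

[13] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Transactions on Computation Theory*, 6, 2014. arXiv:0912.0250.

[14] A. Shrivastava and P. Li. In defense of MinHash over SimHash. In *AISTATS*, 2014. arXiv:1407.4416.
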